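# Tight Space Bounds for Deterministic Count Signatures over Short Update Streams

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Distinct-Count Sketch of Ganguly, Garofalakis, Rastogi and Sabnani finds likely DDoS victims by hashing address pairs into buckets. Each bucket holds a *count signature*. Without error, and under deletions, it reports how many items the bucket contains, whether they are all equal, and if so which item they are. For a universe of $M$ items and at most $n$ updates, their signature takes about $\log M\log n$ bits. We determine the optimum over all deterministic data structures, linear or not. When $n\to\infty$ and $\log n/\log\log M\to\infty$, it is

$$\log M+(1+o(1))\min_{k\ge1}\Big\{(k+2)\log n+\frac2k\log M\Big\}$$

bits, for $M\ge3$. If also $n=M^{o(1)}$, the excess over $\log M$ is $(2\sqrt2+o(1))\sqrt{\log M\log n}$. The main step is a linearization theorem for streams that may be far shorter than the universe. Any deterministic algorithm that answers an exact query in $n^{o(1)}$ bits is matched, in almost the same space, by a linear sketch that handles multisets of size $n^{1-o(1)}$ over four fifths of the universe.

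**Keywords:** Data-streaming algorithms, space lower bounds, singleton detection, linear sketches.

## 1 Introduction

A monitor for SYN floods must forget a connection once its handshake completes, so its synopsis must support deletions. Ganguly, Garofalakis, Rastogi and Sabnani [7] achieve this by sampling address pairs from hash buckets that currently hold a single distinct pair. They recognize such buckets with a count signature, which consists of a total count and one counter for each bit of the pair. The space bounds of both their sketches are, up to a constant factor, the number of buckets times the size of this signature. We ask how small the signature can be.

**Prior Work.** Three counters suffice: the number of items, their sum, and the sum of their squares [5, 8]. This takes about $3\log M+3\log n$ bits. Counting the possible answers gives a lower bound of $\log M+\log n$. We know of no earlier lower bound with a term that couples $M$ and $n$.

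A linear signature is an *average-free set*, in which no element is a nontrivial average of others. The classical construction of such sets is Behrend's [4]. Kościuszko [13] bounds their size for long equations of fixed length. Pham and Zakharov [15] solved the related non-averaging set problem. They showed that such a set is nearly in convex position and then ran a density increment, with the exponents of Andrews's theorem on lattice polytopes [2]. Section 5 follows their strategy, in a dimension that grows with $M$.

Additive bounds constrain only linear signatures, and the known reductions to linear sketches do not apply here. Those of [6, 14, 1] need extremely long streams. Kallaugher and Price [12] linearize deterministic algorithms for total functions on $\mathbb Z^M$, but they need negative frequencies and more than $M$ updates. The reductions of [9, 10] also cover randomized algorithms, and use streams of length polynomial in $M$. For address pairs $M=2^{64}$, so the relevant streams are much shorter than $M$.

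An algorithm for short streams can change its encoding as it goes. It can also keep rounded counters whose errors have no time to build up. Wang [17] bounds the benefit of rounding for deterministic approximate counting. We have to control both effects for an arbitrary algorithm.

**Our Contributions.** Let

$$R(M,n)=\min_{k\in\{1,2,\dots\}}\Big\{(k+2)\log n+\frac2k\log M\Big\}.$$

- **The Optimal Size of a Count Signature.** Suppose $M\ge3$ and $n\ge(\log M)^C$, for an absolute constant $C$. The best deterministic signature takes $\log M+(1\pm O(\eta))R(M,n)$ bits, where $\eta=(\log\log(Mn)/\log n)^{1/4}$ (Theorem 5.4). The upper bound is a simple use of Behrend's idea. The lower bound holds for every deterministic algorithm, even one that is correct only on streams of at most $n$ updates that never delete an absent item.

- **Linearization for Short Streams.** We turn any deterministic algorithm with $n^{o(1)}$ bits into a linear sketch for multisets of size $n^{1-o(1)}$ over four fifths of the universe (Theorem 4.6). The sketch answers every exact query that the algorithm answers. No relation between $n$ and $M$ is required. The loss in space is small enough to preserve the second-order term above.

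These results concern the error-free buckets used in [7]. They do not bound randomized buckets that may err, or top-$k$ algorithms of an unrelated design.

## 2 System Model and Problem Formulation

**Stream-Processing Model.** An update inserts or deletes one copy of an item of $[M]=\{0,\dots,M-1\}$. The *content* of a stream is its net frequency vector in $\mathbb Z^M$. A stream is *strict* if every prefix has nonnegative content. We identify nonnegative vectors $x$ with multisets, of size $|x|$.

An algorithm is a deterministic automaton with $W$ states, and its space is $\log W$. Its transitions and outputs are arbitrary functions. Two multisets are *confusable* if they are the contents of two strict streams, each of length at most $n$, that end in the same state. A *linear sketch* is a map $x\mapsto\sum_a x_ag_a$ into an abelian group.

**Problem Formulation.**

COUNTSIGNATURE$(M,n)$

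- **Input:** A strict stream of at most $n$ updates, with content $x$.
- **Output:** The size $|x|$, together with the item $a$ if $x$ has support $\{a\}$, and **null** otherwise.

Let $\mathrm{Sig}(M,n)$ be the least space of an algorithm for this problem.

**Notation and Tools.** Logarithms are binary, except for $\ln$, and implied constants are absolute. For a real vector $y$, $\|y\|_{\mathbb T}$ is the largest distance from a coordinate of $y$ to the integers. The determinant and covering radius of a lattice are taken within its span. Zero-dimensional volumes and determinants equal 1. We use three published facts.

- **(T1)** A lattice of rank $j\ge1$ and covering radius $\mu$ has a nonzero dual vector of length at most $j/(2\mu)$ [3].
- **(T2)** Let $K\subset\mathbb R^d$ be a convex body and $H$ a $j$-dimensional subspace. The volume of any section of $K$ parallel to $H$, times the volume of the projection of $K$ along $H$, is at most $\binom dj\operatorname{vol}K$ [16].
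- **(T3)** Every convex body in $\mathbb R^d$ has an affine image that lies between the origin-centered balls of radii $1$ and $d$ [11].

## 3 A Count Signature with $k+2$ Counters

**The Data Structure.** Put $L=\lceil M^{1/k}\rceil$, and let $u(a)\in[L]^k$ be the vector of base-$L$ digits of $a$. Store

$$C_0=\sum_a x_a,\qquad C_1=\sum_a x_a\,u(a),\qquad C_2=\sum_a x_a\|u(a)\|_2^2 .$$

**Maintenance.** An update adds or subtracts $(1,u(a),\|u(a)\|_2^2)$. We have

$$C_0C_2-\|C_1\|_2^2=\sum_{a<b}x_ax_b\|u(a)-u(b)\|_2^2 .$$

So a nonempty bucket is a singleton exactly when the left side vanishes, and then $C_1/C_0$ gives the digits of its item. There are at most $(n+1)(nL)^k\,nkL^2$ states. This proves the following.

**Lemma 3.1** *For every $k\ge1$, $\mathrm{Sig}(M,n)\le\log M+(k+2)\log n+\frac2k\log M+O(k)$.* ∎

This signature returns the same answers as the one in [7], so it can replace it in either of their sketches.

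| Signature | Counters | Bits |
|---|---|---|
| Bit-location counts [7] | 65 | 2080 |
| Three counters [5, 8], the case $k=1$ | 3 | 288 |
| The case $k=2$ | 4 | 257 |

Table 1: Signature sizes for $M=2^{64}$ and $n<2^{32}$.

## 4 From Short Streams to Linear Sketches

Fix any algorithm with $W$ states and a length $n\ge4$. Let $\eta>0$ be below a small absolute constant, and suppose that $\log(Wn)\le p:=n^{\eta^4}$. Then $p\ge2$, so $\log n\ge\eta^{-4}$, and both $n$ and $p$ exceed any fixed constant. Put $S=\lceil\log 2W\rceil$.

The argument has three stages. We first trade almost every item for a combination of a few reference items. We then drive the algorithm to a state where its uncertainty about these items can grow only slowly, which forces it to track certain linear forms modulo 1. Finally, we replace this approximate tracking by an exact sketch, one scale at a time.

**Reducing the Universe.**

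**Lemma 4.1** *There is a set $D$ of $r\le40S(S+1)$ items with the following property. For each state $q$ there are a set $A_q$ of at least $9M/10$ items and insertion sequences $\sigma$ and $\sigma_a$ ($a\in A_q$), of length at most $40S$, that all lead from $q$ to the same state. The sequence $\sigma$ uses only items of $D$. The sequence $\sigma_a$ inserts $a$ and otherwise only items of $D$.*

**Proof:** Fix $q$, and put $N=40S$. For $Z\in[M]^N$ and $X\subseteq[N]$, let $f(X)$ be the state reached from $q$ by inserting the subsequence of $Z$ indexed by $X$. Call $i$ *blocked* for $X$ if no $X'\ni i$ has $f(X')=f(X)$.

If $j$ indices are blocked for $X$, the value $f(X)$ has probability at most $2^{-j}$ under a uniform subset. The expected number of blocked indices is therefore at most the entropy of $f(X)$, which is at most $S$. For uniform $i$ and uniform $X\not\ni i$, the index $i$ is blocked with probability at most $2S/N=1/20$.

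Now let $Z$ be uniform, and generate $(Z,i,X)$ as follows. Draw $Y\in[M]^{N-1}$ and a uniform subsequence $\sigma$ of it. Then add a uniform item $a$ at a uniform position $i$. The state $f(X)$ depends only on $\sigma$. By Markov's inequality, with probability at least $1/2$ over $(Y,\sigma)$, at least $9M/10$ items $a$ have an unblocked position. Each such position supplies $\sigma_a$.

Take $S+1$ independent copies of $(Y,\sigma)$. By a union bound, with positive probability every state is served by some copy. Let $D$ consist of the items in these copies. ∎

A *$D$-stream* inserts and deletes only items of $D$. We regard its content as a vector in $\mathbb Z^r$. Two $D$-streams *collide* from $q$ if they lead from $q$ to the same state. Their *difference* is the difference of their contents.

For a finite nonempty $E\subset\mathbb Z^r$, put $\rho(v)=|(E+v)\setminus E|/|E|$. This function is symmetric and subadditive, and $\rho(v)<1$ implies $v\in E-E$.

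**Lemma 4.2** *There are a state $q^*$, a set $E$, a number $T$ with $n/p^{O(1)}\le T\le n/2$, a set $A$ of at least $4M/5$ items, and a linear map $c:\mathbb Z^A\to\mathbb Z^r$ with $\|c(e_a)\|_1\le80S$, such that:*

1. *If two $D$-streams of length at most $h\le T$ collide from $q^*$ with difference $v$, then $\rho(v)\le2h/T$.*
2. *If multisets $x,x'$ over $A$ have size at most $T/32$ and $\rho(c(x-x'))<3/4$, then they are confusable.*

**Proof:** Put $n_1=\lfloor n/(2r+3)\rfloor$, $n_2=\lfloor n_1/(80S)\rfloor$ and $T=n_2/(4r\ln n)$.

Begin with a *reserve* that inserts $n_1$ copies of every item of $D$. Then apply Lemma 4.1 $n_2$ times in succession. In round $j$ we obtain a default sequence, and an alternative for each $a$ in a set $A_j$. Choosing the alternative leaves the state at the end of the round unchanged. It changes the content by $e_a-c_j(a)$, where $c_j(a)\in\mathbb Z^r$ and $\|c_j(a)\|_1\le80S$.

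A *configuration* consists of a set $J$ of rounds, an integer $0\le s\le n_1/2$, a state $q$, a vector $b\in\mathbb Z^M$ and a nonempty $E\subset\mathbb Z^r$. We require that, for each $v\in E$, some stream with content $b+v$ ends in $q$ and has the following form:

- the reserve;
- the $n_2$ rounds, with the default in every round outside $J$;
- a $D$-stream of length at most $s$.

At most $n_1$ updates follow the reserve. Hence these streams are strict, and $|E|\le n^r$.

Choose a configuration that maximizes $\ln|E|-(|J|+s)/T$, and call its state $q^*$. The value 0 is attainable, so $|J|+s\le Tr\ln n=n_2/4$.

For part 1, append either of the two colliding streams. This multiplies $|E|$ by $1+\rho(v)$ and raises $s$ by at most $h$, which is within its allowed range. By maximality, $\rho(v)\le e^{h/T}-1\le2h/T$.

Next take distinct $j,j'\notin J$ and $a\in A_j\cap A_{j'}$. Use the alternative for $a$ in exactly one of these two rounds, in either way. This adds two rounds to $J$ and $e_a$ to $b$. The same comparison gives

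$$\rho(c_j(a)-c_{j'}(a))\le4/T.\tag{1}$$

Let $A$ contain the items that lie in $A_j$ for at least half of the rounds $j\notin J$. Markov's inequality gives $|A|\ge4M/5$. Define $c(e_a)=c_j(a)$ for any one such round.

For part 2, assign the copies of items in $x$ to distinct available rounds outside $J$. This is possible because each item has at least $3n_2/8$ such rounds. Using these alternatives changes the content by $x-w$, where $w\in\mathbb Z^r$ and $\rho(w-c(x))\le1/8$ by (1). Define $w'$ from $x'$ in the same way.

Then $\rho(w-w')<1$, so $w-w'=v-v'$ for some $v,v'\in E$. Substitute the alternatives into the streams for $v$ and $v'$, respectively. Both streams still end in $q^*$, and their contents $y,y'$ satisfy $y-y'=x-x'$. Append to both the insertion of $x$ and then the deletion of $y$. The resulting streams have contents $x$ and $x'$. They are strict, and their length is at most $(2r+3)n_1\le n$. ∎

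**Approximate Linear Forms.** As in [9], Fourier analysis supplies the linear forms.

**Lemma 4.3** *There are $\epsilon\ge p^{-O(1)}$ and a matrix $\gamma\in\mathbb R^{m\times r}$ with $4\le m\le p^{O(1)}$ such that, for all integer $v\in[-n,n]^r$,*

$$\rho(v)\le\epsilon\ \Longrightarrow\ \|\gamma v\|_{\mathbb T}\le\tfrac1{10}\ \Longrightarrow\ \rho(v)<\tfrac34 .$$

**Proof:** Draw $m=\lceil8r\ln(2n+1)\rceil$ rows $\theta$ independently from the probability density $|\widehat{1_E}|^2/|E|$ on $[0,1)^r$. Parseval's identity gives $\rho(v)=\mathbf E[1-\cos2\pi\theta v]$.

If $\rho(v)\ge3/4$, then $\|\theta v\|_{\mathbb T}>1/10$ with probability at least $1/4$. So the second implication fails for some $v$ with probability at most $(2n+1)^r(3/4)^m<1/2$.

Among the vectors of the box with $\rho\le\epsilon$, choose a maximal family $v_1,\dots,v_j$ with distinct subset sums. Then $2^j\le(2jn+1)^r$, so $j\le j_0=p^{O(1)}$, whatever $\epsilon$ is. Every vector of the box with $\rho\le\epsilon$ is a $\{0,\pm1\}$-combination of this family.

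Since $1-\cos2\pi y\ge\|y\|_{\mathbb T}^2$, we have $\mathbf E\|\theta v_i\|_{\mathbb T}\le\sqrt\epsilon$. Put $\epsilon=(20mj_0)^{-2}$. With probability at least $1/2$, the sum of $\|\theta v_i\|_{\mathbb T}$ over all rows and all $i$ is at most $1/10$. This gives the first implication. ∎

A *chain* from a state is a sequence of colliding pairs of $D$-streams, each pair starting where the previous one ends. The two streams of a pair may be identical. The *length* of a chain is the sum, over its pairs, of the longer stream's length. Its *error* is $\sum_i\|\gamma v_i\|_{\mathbb T}$, where the $v_i$ are the differences. A state is *$(H,\delta)$-calm* if every chain from it of length at most $H$ has error at most $\delta H$.

**Lemma 4.4**

1. *The state $q^*$ is $(H,m/H)$-calm for every $0<H\le\epsilon T/2$.*
2. *Let $q$ be $(H,\delta)$-calm, let $u\in\mathbb Z^r$ have $\|u\|_1\le H/8$, and let $0<H'\le H/16$. Then some $D$-stream of content $u$ and length at most $H/2$ leads from $q$ to an $(H',8\delta)$-calm state.*

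**Proof:** For part 1, fix a chain and a row $\theta$. Every $\{0,\pm1\}$-combination $v$ of the differences comes from one collision of streams of length at most $H$. Lemmas 4.2 and 4.3 give $\|\theta v\|_{\mathbb T}\le1/10$.

Choose signs so that each $\theta v_i$ has a residue in $[0,1/10]$. Every partial sum of these residues is within $1/10$ of an integer, so by induction it is at most $1/10$. Summing over the rows bounds the error by $m/10$.

For part 2, first apply $\|u\|_1$ updates of content $u$. While the current state is not $(H',8\delta)$-calm, follow a violating chain along the first stream of each pair. Then cancel the content of those streams, using at most $H'$ updates.

After $\lceil H/(8H')\rceil$ iterations we would have a chain from $q$ with error above $\delta H$ and length at most $3H/8+2H'\le H/2$. So the process stops earlier. ∎

**Rounding at One Scale.** The next lemma replaces approximate collisions by a lattice of exact ones. Its loss is exponential only in the corank $d$. A loss exponential in $r$ would exceed $W$ itself.

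**Lemma 4.5** *Let $N=r+m$, $\ell\ge N^2$ and $0<\beta\le N^{-10}$. There is a lattice $\mathcal L\subseteq\mathbb Z^r$, of some rank $r-d$, such that:*

1. *$\|\gamma v\|_{\mathbb T}\le4N^{12}\beta\|v\|_2$ for all $v\in\mathcal L$.*
2. *Suppose the integer points of norm $\|v\|_2\le\ell$ are partitioned so that $\|\gamma(v-v')\|_{\mathbb T}\le\beta$ within each class. Then there are at least $\frac1{30}(\ell/N^9)^d\det\mathcal L$ classes.*

**Proof:** Give $\mathbb R^r\times\mathbb R^m$ the Euclidean norm

$$\|(v,z)\|_*^2=\|v\|_2^2/\ell^2+\|\gamma v-z\|_2^2/(N\beta)^2 .$$

Fix a member $v_0$ of a class. Lift each member $v$ to an integer point $(v,z)$ with $\|\gamma v-z-\gamma v_0\|_\infty\le\beta$. The lifted class lies in a $*$-ball of radius $1+1/N$.

*Counting points in a ball.* Start with the zero subspace. Repeatedly adjoin an integer point outside it at $*$-distance at most $N^{-2}$ from it, until none remains. The integer points of the final subspace form a lattice $\Lambda^-$, of some rank $k^-$. Rounding along the Gram–Schmidt vectors shows that its covering radius is at most $1/N$.

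Continue the process with threshold 3. This gives a lattice $\Lambda^+$ of rank $k^-+b$, with $\det_*\Lambda^+\le3^b\det_*\Lambda^-$.

The integer points of a $*$-ball of radius $1+1/N$ lie in one coset of $\Lambda^+$. By a packing bound, they lie in at most $(3N^2+1)^b\le N^{3b}$ cosets of $\Lambda^-$. Let $\kappa_j$ be the volume of the unit $j$-ball. Comparing volumes of Voronoi cells, each such coset contributes at most $e^2\kappa_{k^-}/\det_*\Lambda^-$ points.

At least $\kappa_r\ell^r/2$ points are being partitioned. Consecutive $\kappa_j$ with $j\le N$ differ by a factor of at most $N$. The number $Q$ of classes therefore satisfies

$$Q\ge\ell^r\,{\det}_*\Lambda^-\big/\big(15N^{3b+|k^--r|}\big).$$

Put $\Lambda=\Lambda^-$ if $|k^--r|\ge b/2$, and $\Lambda=\Lambda^+$ otherwise. In both cases the rank $k$ of $\Lambda$ has $|k-r|\ge\max(b/2,|k^--r|)$. Hence

$$Q\ge\ell^r\,{\det}_*\Lambda\big/\big(15N^{9|k-r|}\big).\tag{2}$$

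*Choosing which forms to round.* Let $L=\lfloor N^{-10}/\beta\rfloor$ and $\pi(v,z)=v$. Define the linear forms $w_j(v,z)=L(\gamma_jv-z_j)$. Let $\xi_j$ be $w_j$ with its coefficients rounded to the nearest integers. Then $w_j-\xi_j$ depends only on $v$ and has norm at most $\sqrt r$.

Let $\omega$ be the wedge product of a basis of $\Lambda$. For $I\subseteq[m]$, write $\iota_{\xi,I}$ for contraction with the forms $\xi_j$, $j\in I$. Put

$$F(I)=\|\pi(\iota_{\xi,I}\,\omega)\|_2 ,$$

using the standard norm on exterior powers of $\mathbb R^r$. The coordinates of $v$ and the $\xi_j$ form a basis of the dual space, so some $F(I)$ is nonzero. Choose $I$ to maximize $F(I)N^{-2|I|}$.

Let $\Lambda'$ be the sublattice of $\Lambda$ on which $\xi_j=0$ for all $j\in I$. Extend a basis of $\Lambda'$ to a basis of $\Lambda$. This shows that $\iota_{\xi,I}\,\omega$ is a nonzero integer multiple of the wedge product of the basis of $\Lambda'$. So $\pi$ is injective on the span of $\Lambda'$, and $\mathcal L=\pi\Lambda'$ satisfies

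$$r-d=k-|I|,\qquad\det\mathcal L\le F(I).$$

For $j\notin I$, the form $\xi_j\circ\pi^{-1}$ on the span of $\mathcal L$ has norm $F(I\cup\{j\})/F(I)\le N^2$. Thus $|w_j|\le2N^2\|v\|_2$ on $\Lambda'$ for every $j$. Dividing by $L\ge N^{-10}/(2\beta)$ proves part 1.

For part 2, expand $w_j=\xi_j+(w_j-\xi_j)$ and use the maximality of $I$:

$$\|\pi(\iota_{w,I}\,\omega)\|_2\ge F(I)-\sum_{\emptyset\ne I'\subseteq I}r^{|I'|/2}F(I\setminus I')\ge\Big(2-\big(1+\tfrac{\sqrt r}{N^2}\big)^m\Big)F(I)\ge\tfrac12F(I).$$

The coordinates $v_i/\ell$ and $w_j/(LN\beta)$ are orthonormal for the $*$-norm, and $LN\beta\le N^{-9}$. Keep only the components of $\omega$ whose $w$-indices are exactly $I$. This gives

$${\det}_*\Lambda\ge\tfrac12\,\ell^{-(r-d)}N^{9|I|}\det\mathcal L .$$

Substitute this into (2), and use $|k-r|\le|I|+d$. ∎

**Combining the Scales.**

**Theorem 4.6** *Consider any algorithm with $W$ states. Let $n\ge4$ and $\log(Wn)\le n^{\eta^4}$, where $\eta>0$ is below a small absolute constant. Put $t=\lfloor n^{1-2\eta}\rfloor$. There are a set $A$ of at least $4M/5$ items and a linear sketch $\psi$ over $A$ such that:*

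1. *Any two multisets over $A$ of size at most $t$ with the same sketch are confusable.*
2. *On these multisets $\psi$ takes at most $30W(30W/M')^{O(\eta)}$ values, where $M'$ is the number of values it takes on single items.*

**Proof:** Put $\lambda=n^{\eta^2}$ and $H_j=n^\eta\lambda^j$. Let $J$ be the largest index with $H_J\le\epsilon T/2$, and put $\delta_j=8^{J-j}m/H_J$. Since $J\le\eta^{-2}$, we have $p^J\le\lambda$. Also $H_J\ge n/\lambda^{O(1)}$ and $\delta_0\le\lambda^{O(1)}/n$.

By Lemma 4.4, $(H_j,\delta_j)$-calm states exist for every $0\le j\le J$. Let $W_j$ be the minimum, over such states, of the number of states reachable by $D$-streams of length at most $H_j$. We build nested lattices $\mathcal L_j$, of coranks $d_j$, and compare $W_j$ with

$$Z_j=H_j^{d_j}\det\mathcal L_j .$$

*The first scale.* Obtain $\mathcal L_0$ from Lemma 4.5 with $\ell=H_0/r$ and $\beta=\delta_0H_0$. Start from an $(H_0,\delta_0)$-calm state. For each integer $v$ with $\|v\|_2\le\ell$, run a shortest stream of content $v$, and classify $v$ by the state reached. The lemma gives

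$$30W_0\ge Z_0/p^{O(d_0)}.\tag{3}$$

*Later scales.* At scale $j\ge1$, start from $\mathcal L_{j-1}$. Write $v^\parallel$ and $v^\perp$ for the components of $v$ along and orthogonal to the current lattice. Call $v\in\mathbb Z^r$ *admissible* if

$$\|\gamma v\|_{\mathbb T}\le\delta_0H_j,\quad\|v\|_2\le2H_j,\quad\|v^\parallel\|_2\le3H_{j-1},\quad\|v^\perp\|_2\ge3rH_{j-1}.$$

Adjoin admissible vectors until none remains, and call the result $\mathcal L_j$. Each step raises the rank by one and multiplies the determinant by at most $2H_j$. Therefore

$$Z_j\le(2\lambda)^{d_{j-1}-d_j}\lambda^{d_j}Z_{j-1}.\tag{4}$$

In $\mathcal L_j^\perp$, take a cubic grid with a corner at the origin, spacing $6rH_{j-1}$ and side at most $H_j/(10r)$. It can be chosen with at least $(\lambda/60r^2)^{d_j}$ points. Round each point to an integer vector $u$. Then $\|u\|_1\le H_j/8$.

Fix an $(H_j,\delta_j)$-calm state. For each $u$, Lemma 4.4 leads with content $u$ to an $(H_{j-1},\delta_{j-1})$-calm state. From there, at least $W_{j-1}$ states are reachable in $H_{j-1}$ further updates.

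These sets of states are disjoint for different grid points. Otherwise two streams of length at most $H_j$ would collide. Their difference would lie within $2H_{j-1}+\sqrt r\le3H_{j-1}$ of a nonzero difference of grid points, and so would be admissible. Hence

$$W_j\ge(\lambda/60r^2)^{d_j}W_{j-1}.$$

Multiply these inequalities, and use (3), (4) and $(60r^2)^J\le\lambda^{O(1)}$. We obtain

$$Z_J\le30W\lambda^{O(d_0)}.\tag{5}$$

*Correctness.* Define $\psi(x)=c(x)+\mathcal L_J$. Suppose that $\|\gamma w\|_{\mathbb T}\le\Delta\|w\|_2$ on the current lattice, and that an admissible $v$ is adjoined at scale $j$. For $w'=w+iv$ we have

$$|i|\le\frac{\|w'\|_2}{3rH_{j-1}},\qquad\|w\|_2\le\Big(1+\frac1r\Big)\|w'\|_2 .$$

So the bound persists with $(1+1/r)\Delta+\delta_0\lambda/(3r)$ in place of $\Delta$. There are at most $r$ such steps in total. Starting from Lemma 4.5(1), we get

$$\|\gamma w\|_{\mathbb T}\le\lambda^{O(1)}n^{\eta-1}\|w\|_2\qquad(w\in\mathcal L_J).$$

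If $\psi(x)=\psi(x')$ and $|x|,|x'|\le t$, then $w=c(x-x')$ lies in $\mathcal L_J$ and has norm at most $160St$. Thus $\|\gamma w\|_{\mathbb T}\le1/10$. Since $t\le T/32$, Lemmas 4.3 and 4.2 prove part 1.

*Size.* A lattice $\mathcal L$ of corank $d$ has at most $(2h+\sqrt r)^d\det\mathcal L$ cosets in $\mathbb Z^r$ that meet the ball of radius $h$. Indeed, unit cubes around representatives are disjoint in $\mathbb R^r/\mathcal L$, and lie within $h+\sqrt r/2$ of the span of $\mathcal L$.

Applied to $\mathcal L_J$ with $h=80St$, this bounds the number of sketch values by $Z_J$. Applied to $\mathcal L_0$ with $h=80S$, it gives $M'\le p^{O(d_0)}\det\mathcal L_0$. By (3), $30W/M'\ge n^{\eta d_0/2}$. Hence $\lambda^{O(d_0)}\le(30W/M')^{O(\eta)}$, and (5) proves part 2. ∎

## 5 The Space Lower Bound

A subset $A$ of an abelian group is *$t$-average-free* if $a_1+\dots+a_t=ta$, with all terms in $A$, forces every $a_i=a$. Write $tA$ for its set of $t$-fold sums. By Theorem 4.6, it remains to bound $|tA|$ from below. Symbols in this section are independent of those in Section 4.

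Fix such a set with $|A|\ge3$ and $\log|tA|\le t^{\eta^2}$, where $\eta>0$ is below a small absolute constant. As before, this forces $t$ and $t^{\eta^2}$ to be large. Put

$$\ell=2\lceil\log|tA|\rceil+2\le t^{O(\eta^2)},\qquad\sigma=t^{-\eta},\qquad u=\lfloor t\sigma^2/(2\ell^3)\rfloor>\ell .$$

Call a finite set $B$ *good* if it is $t$-average-free and any $\ell$ of its elements contain two distinct subsets of equal size and equal sum. Subsets of good sets are good. The set $A$ is good because $\binom{\ell}{\ell/2}>|tA|\ge|(\ell/2)A|$.

Translate $B$ so that it contains 0. It generates a group $\Gamma\cong\mathbb Z^d\times F$ with $F$ finite, and we call $d$ its *rank*. Let $\bar g$ be the image of $g$ in $\mathbb Z^d$, and let $K=\operatorname{conv}\bar B$. Define

$$V(B)=|F|\,d!\operatorname{vol}K,\qquad U(B)=\sigma^{-2d}V(B),\qquad s(B)=\log\frac{U(B)}{|B|}.$$

A triangulation of $K$ with vertex set $\bar B$ shows that $|B|\le(d+1)V(B)$. Thus $s(B)\ge0$.

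**Analysis.** We can always lower $s$. Either $B$ has a hidden coordinate of small range, or $B$ lies near the boundary of $K$ and some small piece of it is denser. Lemma 5.1 gives the dichotomy, and Lemma 5.2 finds the piece.

**Lemma 5.1** *Let $B$ be good, with $|B|\ge2$. Then $d<\ell$, and at least one of the following holds.*

1. *There is a good set $B^+$ of rank $d+1$ with $|B^+|=|B|$, $V(B^+)\le\ell V(B)/u$ and $|tB^+|\le(2t/u)|tB|$.*
2. *We have $d\ge1$ and $|tB|\ge(t/2\ell)^dV(B)$. Moreover, $\bar B$ is disjoint from $\delta o+(1-\delta)K$ for some $o\in K$ and $0<\delta\le\sigma^2$.*

**Proof:** Let $D\subseteq B$ be maximal with no two distinct subsets of equal size and equal sum. Then $2\le|D|<\ell$. Each $b\in B$ equals $\sum_{a\in D}c_a(b)a$ for some $c(b)\in\{0,\pm1\}^D$ of coordinate sum 1. For $b\in D$ we take the unit vector. So $D-D$ generates $\Gamma$, and $d<\ell$.

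Let $\mathcal R$ be the lattice of vectors $z\in\mathbb Z^D$ with $\sum z_a=0$ and $\sum z_aa=0$. Let $\mu$ be its covering radius.

*Case $\mu>\ell^2u$.* By (T1), there is a nonzero dual vector $\xi$ such that $\theta(b)=\langle\xi,c(b)\rangle$ satisfies $|\theta(b)|\le1/(2u)$ for all $b$. Put $B^+=\{(b,\theta(b)):b\in B\}$.

On every integer relation of $B$ with coefficient sum 0, $\theta$ takes an integer value. For two subsets of $\ell$ elements with equal size and sum, that integer is 0, because $\ell<u$. So $B^+$ is good. Also, at most $t/u+1$ elements of $tB^+$ lie above each element of $tB$.

The kernel of the projection $\langle B^+-B^+\rangle\to\Gamma$ is $\{0\}\times q\mathbb Z$. Here $q\ge1$, since $\xi$ does not vanish on $\mathcal R$. So $B^+$ has rank $d+1$. Under $(g,\theta)\mapsto(\bar g,\theta)$, its group has $|F|/q$ elements per unit volume, and its convex hull has volume at most $\operatorname{vol}K/u$. Thus $V(B^+)\le(d+1)V(B)/u$.

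*Case $\mu\le\ell^2u$.* Put $T=2\ell^2u$ and $h=T|D|\le\sigma^2t$. Let $o$ be the average of the $\bar a$ for $a\in D$. We claim that every $g\in\Gamma$ with $\bar g\in ho+(t-h)K$ is a sum of $t$ elements of $B$, not all equal.

By Carathéodory's theorem, $\bar g-ho=\sum\alpha_b\bar b$, where $\alpha_b\ge0$, $\sum\alpha_b=t-h$, and at most $\ell$ of the $\alpha_b$ are nonzero. Put

$$g'=g-T\sum_{a\in D}a-\sum_b\lfloor\alpha_b\rfloor b,\qquad w=\sum_b(\alpha_b-\lfloor\alpha_b\rfloor)\,c(b).$$

Then $\bar g'=\sum w_a\bar a$ and $\|w\|_\infty<\ell$, and the coordinate sum of $w$ is an integer.

Choose $z\in\mathbb Z^D$ with that coordinate sum and with $\sum z_aa=g'$. As $F$ is finite, $z-w$ lies in the span of $\mathcal R$. We may therefore take $\|z-w\|_2\le\mu$. Now

$$g=\sum_{a\in D}(T+z_a)a+\sum_b\lfloor\alpha_b\rfloor b$$

has $t$ terms and uses every element of $D$ a positive number of times. This proves the claim.

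Since $B$ is $t$-average-free, the claim applies to no $g=tb$. This gives the stated disjointness with $\delta=h/t$, and in particular $d\ge1$.

Finally, take a lattice simplex in $K$ with a vertex $v$. Let $\Pi$ be the parallelepiped spanned by its edges at $v$, so that $dv+\Pi\subseteq dK$. For uniform $y\in\Pi$, the set $ho+(t-h-d)K+dv+y$ lies in $ho+(t-h)K$. On average it contains $(t-h-d)^d\operatorname{vol}K$ lattice points. The claim gives $|tB|\ge|F|(t/2)^d\operatorname{vol}K\ge(t/2\ell)^dV(B)$. ∎

The next lemma is a form of the density increment of [15]. We cover $K$ by small copies of itself, which keeps the loss polynomial in the dimension.

**Lemma 5.2** *Put $P=56\ell^8$. In case 2 of Lemma 5.1, some nonempty $B'\subseteq B$ satisfies*

$$|B'|\ge\sigma^{d-1}|B|/P,\qquad s(B')\le s(B)-\log(\sigma^{-2}/P).$$

**Proof:** By (T3), choose affine coordinates in which $K$ lies between the balls of radii $1$ and $d$. Then $-K\subseteq dK$, and so $\bar B$ is disjoint from $(1-2d\sigma^2)K$.

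If $z+\sigma K$ meets $\bar B$, then $z\in(1+d\sigma)K\setminus(1-2\sigma)K$. These points $z$ have total volume at most $4d^2\sigma\operatorname{vol}K$.

By separation, each $b\in B$ has a vector $\nu$ with $\|\nu\|_\infty=1$ and

$$\langle\nu,\bar b\rangle\ge\max_K\langle\nu,\cdot\rangle-2d^3\sigma^2 .$$

Split $B$ into $2d$ classes $B_i$, according to a coordinate at which $\nu=\pm1$ and its sign. The *pieces* are the nonempty sets $B_{i,z}=\{b\in B_i:\bar b\in z+\sigma K\}$. Weight them by $dz/\operatorname{vol}(\sigma K)$, summed over $i$. Integrating over the pieces $B'$ gives

$$\int|B'|=|B|,\qquad\int1\le8d^3\sigma^{1-d}.\tag{6}$$

*Pieces of rank $d$.* Fix a class. After permuting and reflecting coordinates, write points as $(y,h)\in\mathbb R^{d-1}\times\mathbb R$. The supporting half-spaces chosen for this class then have the form $h\ge f_b(y)$, with $f_b$ affine. Put $f=\max_bf_b$. This function is convex and 1-Lipschitz in each coordinate. All of $K$ lies above its graph, and the points of the class lie at most $2d^3\sigma^2$ above it.

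Put $\varrho=2d^2\sigma$, which bounds the $\ell_1$-diameter of $\sigma K$. Define

$$\Delta(y)=\sum_{j<d}\big(f(y+\varrho e_j)+f(y-\varrho e_j)-2f(y)\big).$$

Subtract from $f$ a supporting affine function at $y$. The result is convex and nonnegative, so on the $\ell_1$-ball of radius $\varrho$ about $y$ it is at most $\Delta(y)$. Hence every point $(y,h)$ in the convex hull of a piece of this class satisfies

$$0\le h-f(y)\le2d^3\sigma^2+\Delta(y).$$

The $j$th term of $\Delta$ integrates to at most $2\varrho^2$ along each line in direction $e_j$. By (T2), the coordinate projections of $K$ of codimensions one and two have volumes at most $d\operatorname{vol}K$ and $d^2\operatorname{vol}K$. So the union of these convex hulls has volume at most $10d^7\sigma^2\operatorname{vol}K$.

A given point lies in translates $z+\sigma K$ of total weight 1. Passing to a subgroup of $\Gamma$ can only shrink $F$ and thin out the lattice, so $V(B')/V(B)\le\operatorname{vol}(\operatorname{conv}\bar B')/\operatorname{vol}K$. Summing over the classes, pieces of rank $d$ contribute at most $20d^8\sigma^2U(B)$ to $\int U(B')$.

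*Pieces of rank $d'<d$.* Return to the coordinates of $\mathbb Z^d$, and let $H$ be the span of $\bar B'-\bar B'$. Normalize volumes in $H$ and in $\mathbb R^d/H$ by the induced lattices. The projection of $K$ along $H$ is a lattice polytope, of volume at least $1/(d-d')!$. By (T2), sections of $K$ parallel to $H$ have volume at most $d!\operatorname{vol}K/d'!$.

The set $\bar B'$ lies in a translate of $\sigma$ times such a section. So $V(B')\le\sigma^{d'}V(B)$, and $U(B')\le\sigma^{d+1}U(B)$. By (6), these pieces contribute at most $8d^3\sigma^2U(B)$.

Altogether, $\int U(B')\le28d^8\sigma^2U(B)$. With (6), this gives

$$\int\Big(\frac{|B'|}{|B|}-\frac{\sigma^{d-1}}{P}-\frac{U(B')}{P\sigma^2U(B)}\Big)\ge0 .$$

Any piece at which the integrand is nonnegative proves the lemma. ∎

**Lemma 5.3** *Under the assumptions of this section,*

$$\log\frac{|tA|}{|A|}\ge(1-O(\eta))\min_{k\ge1}\Big\{(k+1)\log t+\frac2k\log|A|\Big\}.$$

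**Proof:** Denote the left side by $X$. Put

$$\tau=\log\frac{u\sigma^2}{4\ell}=(1-O(\eta))\log t,\qquad\lambda=\log\frac1\sigma .$$

Then $\log P=O(\eta\lambda)$.

Starting from $A$, replace the current set $B$ by $B^+$ until case 2 of Lemma 5.1 holds. This happens because ranks stay below $\ell$. If the resulting set $A_0$ has rank $d_0$, there were at most $d_0$ replacements. The two sumset bounds of that lemma give $X\ge s(A_0)+d_0\tau$.

Continue from $A_0$, passing to $B^+$ in case 1 and to $B'$ otherwise. The first move lowers $s$ by at least $\tau$. The second lowers it by at least $2\lambda-\log P$ and does not raise the rank. Since $s\ge0$, the process ends, necessarily at a set of one element.

Let $d^*$ be the largest rank reached, and let $J$ be the number of moves of the second kind. Then

$$X\ge d^*\tau+J(2\lambda-\log P),\qquad\log|A|\le J\big((d^*-1)\lambda+\log P\big).$$

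If $d^*\ge2$, eliminating $J$ gives the bound with $k=d^*-1$.

If $d^*=1$, these inequalities give $\log|A|=O(\eta X)$. Take any three elements of $A$. Distinct multisets of size $t$ over them have distinct sums, because after cancellation one side would use a single element. So $|tA|\ge t^2/2$. It follows that $(1+O(\eta))X\ge2\log t+2\log|A|-1$, which gives the bound with $k=1$. ∎

**Theorem 5.4** *Let $M\ge3$ and $n\ge4$, and suppose that $\eta=(\log\log(Mn)/\log n)^{1/4}$ is below a small absolute constant. Then*

$$\mathrm{Sig}(M,n)=\log M+(1\pm O(\eta))\,R(M,n).$$

**Proof:** The minimizing $k$ is at most $R(M,n)/\log n$, so Lemma 3.1 gives the upper bound.

Take an optimal algorithm, and write $\log W=\log M+X$. Counting answers gives $X\ge\log n$. The upper bound gives $\log(Wn)=O(\log(Mn))$, so Theorem 4.6 applies with $2\eta$ in place of $\eta$.

Confusable multisets have the same answer. Hence, on multisets of size at most $t$, the sketch has three properties:

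- Distinct single items have distinct sketches. These form a set $A$ with $|A|\ge4M/5$, so $|A|\ge3$.
- The set $A$ is $j$-average-free for every $j\le t$.
- The sumsets $jA$ for $j\le t$ are pairwise disjoint.

Put $t'=\lfloor t/2\rfloor=n^{1-O(\eta)}$. The sketch takes at least $t'|t'A|$ values, so Theorem 4.6 gives

$$\log t'+\log|t'A|\le\log M+(1+O(\eta))X .$$

In particular, $\log|t'A|=O(n^{\eta^4})\le(t')^{\eta^2}$. Lemma 5.3 now yields $X\ge(1-O(\eta))R(M,n)$. ∎

Table 2 evaluates the bound in its main regimes.

| Stream length, as $M\to\infty$ | $\mathrm{Sig}(M,n)$ |
|---|---|
| $(\log M)^{\omega(1)}\le n\le M^{o(1)}$ | $\log M+(2\sqrt2+o(1))\sqrt{\log M\log n}$ |
| $n=M^\alpha$, fixed $\alpha>0$ | $\big(1+\min_{k\ge1}\{(k+2)\alpha+2/k\}+o(1)\big)\log M$ |
| $n\ge M$ | $(3+o(1))\log(Mn)$ |

Table 2: The optimal size of a deterministic count signature.

In particular, for $n=M^\alpha$ the three-counter test is asymptotically optimal exactly when $\alpha\ge1$.

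## 6 Conclusions

The count signature of [7] can be reduced to about $\log M+R(M,n)$ bits. Once $n$ grows faster than every power of $\log M$, no deterministic data structure improves even the leading constant of the second term. Nonlinear encodings, dependence on the update order and rounded counters therefore give no asymptotic advantage for this task. Our proofs leave open the streams shorter than a fixed power of $\log M$, and the corresponding question for randomized signatures with very small error.
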